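\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large A Two-Sided Berman Inequality: the Distance from Independence\\[2pt] of Gaussian Vectors under IID Random Scaling}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Multiply the components of a Gaussian vector with $N(0,1)$ margins by iid positive random factors that are independent of the vector. For every dimension, every correlation matrix and every law of the factors, we determine up to absolute constants the largest error made when the probability of a rectangle is computed as if the components were independent. It is the minimum of $1$ and a weighted cut norm of the correlations, with weights given explicitly by the scaling law. As a first application we obtain a necessary and sufficient condition for a scaled stationary Gaussian sequence to behave like an independent one with respect to all high, not necessarily constant, boundaries. As a second we show that the order of the error depends on the signs of the correlations.

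\medskip
\noindent{\bf Key words}: Berman's inequality; Berman's condition; Random scaling; Kolmogorov distance; Cut norm; Dependent random choice.

\medskip
\noindent{\bf AMS Classification}: Primary 60G15; Secondary 60G70, 60E15

\section{Introduction}

Much of Gaussian extreme value theory rests on replacing a dependent vector by an independent one. Let $\vk X=(X_1,\ldots,X_n)$ be Gaussian with $N(0,1)$ components and correlation matrix $\Lambda$, and let $\vk Y$ have iid $N(0,1)$ components. Throughout we write
\[
R=(r_{ij})=\Lambda-\mathrm{Id},\qquad\text{so that } r_{ii}=0.
\]
Berman's inequality \cite{Berman}, in the form due to Li and Shao \cite{LiShao}, bounds the cost of the replacement:
\begin{equation}\label{LS}
\big|\PP(X_i\le u_i,\ i\le n)-\PP(Y_i\le u_i,\ i\le n)\big|
\le\frac1{2\pi}\sum_{i<j}|\arcsin r_{ij}|\exp\Big(-\frac{u_i^2+u_j^2}{2(1+|r_{ij}|)}\Big).
\end{equation}
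Hashorva and Weng \cite{HW} studied what becomes of this bound when the components are multiplied by random factors $\vk S=(S_1,\ldots,S_n)$ independent of $(\vk X,\vk Y)$. For bounded and for Weibull-type factors, iid or all equal, they obtained upper bounds at high levels for
\[
\Delta_{\vk S}(\vk u,\vk v)=\PP(-v_i<S_iX_i\le u_i,\ i\le n)-\PP(-v_i<S_iY_i\le u_i,\ i\le n).
\]
Both \cite{LiShao} and \cite{HW} also allow a dependent $\vk Y$, which we do not consider.

These estimates go in one direction only. They do not say how large the error is for a given matrix, or how its size depends on the scaling law, and they lead to conditions that are merely sufficient. We determine the order of $\sup_{\vk u,\vk v}|\Delta_{\vk S}(\vk u,\vk v)|$ for every $\Lambda$ and every law of iid positive factors. Without scaling the answer is
\begin{equation}\label{intro}
\sup_{\vk u,\vk v}|\Delta_{\vk 1}(\vk u,\vk v)|\asymp\min(1,\delta(\Lambda)),\qquad
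\delta(\Lambda):=\max_{A,B}\frac{\sqrt{\ln(2|A|)\ln(2|B|)}}{|A|\,|B|}\Big|\sum_{i\in A,\,j\in B}r_{ij}\Big|.
\end{equation}
Here $A,B$ range over the non-empty subsets of $\{1,\ldots,n\}$, and $\asymp$ means that each side is at most an absolute constant times the other. Thus $\delta(\Lambda)$ is a weighted version of the cut norm of \cite{FK}. Under iid scaling only the weight $\sqrt{\ln(2|A|)}$ has to be changed.

To our knowledge \eqref{intro} itself is new. The closest upper bounds other than \eqref{LS} come from high-dimensional Gaussian approximation. Following \cite{CCK,FangKoike} and others, Chernozhukov, Chetverikov, Kato and Koike \cite[Lemma 12]{CCKK} recently proved a comparison of two Gaussian vectors which in our setting gives $C\ln(2n)\max|r_{ij}|$. This is the largest order that $\delta(\Lambda)$ can have for a given value of $\max|r_{ij}|$. Rootz\'en \cite{Rootzen} found rates of the right order for stationary sequences under decay conditions. A two-sided result for all matrices is known for the total variation distance, which has the order of the minimum of $1$ and the Frobenius norm of $R$, see \cite{DMR}. That distance is too strong for extreme value theory, since it is not small for long stretches of any dependent stationary sequence.

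The proof expands the probability along Plackett's interpolation \cite{Plackett}. The linear term is a bilinear form in $R$ and is controlled by the cut norm. The higher terms involve powers of $|r_{ij}|$, which a cut norm does not control for general matrices. Our main step, Lemma \ref{key}, shows that for positive semidefinite $\Lambda$ a small weighted cut norm forces the rescaled entries to have sub-Gaussian tails, apart from a negligible set. It combines dependent random choice (see \cite{FS}) with Maurey's sampling argument (see \cite{Pisier}).

Section 2 states the inequality and evaluates the weights for several classes of scaling laws. Section 3 contains the two applications. All proofs are in Section 4.

\section{Main Results}

Let $S,S_1,S_2,\ldots$ be iid positive random variables with distribution function $G$, independent of all Gaussian variables. Nothing else is assumed about $G$, and $\Lambda$ may be singular. Set
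\[
D_G(\Lambda)=\sup_{\vk u,\vk v\in(-\infty,\infty]^n}|\Delta_{\vk S}(\vk u,\vk v)|,\qquad
D_G^+(\Lambda)=\sup_{\vk u\in[0,\infty]^n}|\Delta_{\vk S}(\vk u,\vk\infty)|.
\]
The Kolmogorov distance between the two scaled vectors lies between these quantities. With $N$ an $N(0,1)$ random variable, define for $u\ge0$ and real $m\ge1$
\[
\psi(u)=\PP(SN>u),\qquad \chi(u)=\E(N\mid SN>u),\qquad
w(m)=\max\Big\{\chi(u):\ u\ge0,\ \psi(u)\ge\frac1{2m}\Big\}.
\]
The maximum exists, because $\psi$ and $\chi$ are continuous and $\psi$ decreases strictly from $1/2$ to $0$. The non-decreasing function $w$ measures how much of a rare exceedance is due to the Gaussian factor. Finally, put
\begin{equation}\label{defdelta}
\delta_G(\Lambda)=\max_{A,B}\frac{w(|A|)\,w(|B|)}{|A|\,|B|}\Big|\sum_{i\in A,\,j\in B}r_{ij}\Big|.
\end{equation}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that for every $n$, every $n\times n$ correlation matrix $\Lambda$ and every distribution $G$ on $(0,\infty)$
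\[
c\min(1,\delta_G(\Lambda))\le D_G^+(\Lambda)\le D_G(\Lambda)\le C\min(1,\delta_G(\Lambda)).
\]
\end{theorem}

\begin{corollary}\label{gauss}
Relation \eqref{intro} holds for every correlation matrix, also with the supremum restricted to $\vk v=\vk\infty$. Moreover, if $\vk S$ is any random vector with positive components that is independent of $(\vk X,\vk Y)$, then $|\Delta_{\vk S}(\vk u,\vk v)|\le C\delta(\Lambda)$ for all $\vk u,\vk v$, whatever the joint law of the $S_i$.
\end{corollary}

In the next statement the constants in $\asymp_G$ depend on $G$ only.

\begin{corollary}\label{classes}
i) If $S$ is bounded, or if $-\ln\PP(S>u)\sim Lu^\alpha$ as $u\to\infty$ for some $L,\alpha>0$, then $w(m)^2\asymp_G\ln(2m)$ and $D_G(\Lambda)\asymp_G\min(1,\delta(\Lambda))$.

ii) If $S$ is non-degenerate and log-normal, then $w(m)^2\asymp_G\sqrt{\ln(2m)}$.

iii) If $\PP(S>u)$ is regularly varying at infinity with a negative index, then $w(m)\asymp_G1$ and $D_G(\Lambda)\asymp_G\max|r_{ij}|$.
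\end{corollary}

\noindent{\bf Remarks}: a) Case i) covers the two tail classes of \cite{HW}. For these classes iid scaling does not change the order of the maximal error, for any matrix.

b) Sets of all sizes are needed in \eqref{defdelta}. If only one pair has a non-zero correlation $r$, then $\delta_G\asymp|r|$. If all pairs have correlation $r$, then $\delta_G\asymp|r|w(n)^2$. If $r_{1j}=r$ and $r_{ij}=r^2$ for distinct $i,j\ge2$, then $\min(1,\delta_G)\asymp\min(1,|r|w(n))$, and this order is attained by a singleton together with a large set.

c) The lower bound uses the freedom to choose different levels for different components. For one common level, and for dependent factors such as $\vk S=(S,\ldots,S)$, we claim only the upper bounds.

\section{Applications}

Let $X_i,i\ge1$, be a stationary Gaussian sequence with $N(0,1)$ margins and correlation function $\rho$. Under Berman's condition $\rho(n)\ln n\to0$ its maximum behaves as in the independent case \cite{Berman}, and the rate cannot be relaxed to $\rho(n)\ln n=O(1)$, see \cite{MY}. Sufficient conditions of a similar kind are known for non-constant boundaries (\cite{Husler}, \cite[Chapter 6]{LLR}, \cite{IRZZ}), for bounded and Weibull-type scaling \cite{HW2,HPW}, and for general transforms of Gaussian linear processes \cite{BD}. Gao and Stoev \cite{GS} characterised a coarser property, the law of large numbers for Gaussian maxima uniformly over index sets.

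Our first application gives the exact condition for asymptotic independence with respect to all high boundaries. Write $\bar X_A=|A|^{-1}\sum_{i\in A}X_i$ for finite $A\subset\{1,2,\ldots\}$, and
\[
d(U)=\sup_{n\ge1}\ \sup_{\vk u,\vk v\in[U,\infty]^n}|\Delta_{\vk S}(\vk u,\vk v)|,\qquad
d^+(U)=\sup_{n\ge1}\ \sup_{\vk u\in[U,\infty]^n}|\Delta_{\vk S}(\vk u,\vk\infty)|.
\]

\begin{theorem}\label{stat}
For every stationary Gaussian sequence with $N(0,1)$ margins and every law $G$ of the iid positive factors, the following are equivalent:

i) $d(U)\to0$ as $U\to\infty$;

ii) $d^+(U)\to0$ as $U\to\infty$;

iii) $w(m)^2\sup_{|A|=m}\Var(\bar X_A)\to0$ as $m\to\infty$.
\end{theorem}

Without scaling, iii) says that the sample mean over any $m$ indices has variance $o(1/\ln m)$, uniformly in the choice of the indices.

\begin{corollary}\label{mono}
The statements of Theorem \ref{stat} hold if $\rho(n)w(n)^2\to0$. If $\rho$ is non-negative and non-increasing, this condition is also necessary.
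\end{corollary}

In the three cases of Corollary \ref{classes} the condition reads $\rho(n)\ln n\to0$, $\rho(n)\sqrt{\ln n}\to0$ and $\rho(n)\to0$, respectively.

Our second application concerns cancellation. It shows that no bound which sees only the moduli $|r_{ij}|$ can have the right order for all matrices. We take $S=1$ and write $D(\Lambda)$ for $D_G(\Lambda)$.

\begin{theorem}\label{signs}
Let $n\ge2$, $0<r\le1/(3\sqrt n)$ and $r_{ij}=r_{ji}=\varepsilon_{ij}r$ for $i<j$. If all $\varepsilon_{ij}=1$, then $D(\Lambda)\asymp r\ln n$. If the $\varepsilon_{ij}$ are independent symmetric signs, then with probability tending to $1$ as $n\to\infty$ the matrix $\Lambda$ is a correlation matrix and
\[
D(\Lambda)\asymp r\sqrt{\ln n\,\ln\ln n}.
\]
\end{theorem}

\section{Proofs}

Below $c,C,C_1,\ldots$ are positive absolute constants, and unnumbered ones may change from line to line. We write $\delta=\delta_G(\Lambda)$ and assume $\delta>0$, since otherwise $R=0$. Let $\varphi$ and $\bP=1-\Phi$ be the $N(0,1)$ density and survival function, and let $\varphi_r$ be the standard bivariate normal density with correlation $r$. With $\br x=1+|x|$, Mills' inequalities give $x\bP(x)\le\varphi(x)\le\br x\bP(x)$ for $x\ge0$. For $p\in(0,1/2]$ put $\omega(p)=w(1/(2p))$.

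We begin by showing that $w$ is regular for every $G$.

\begin{lemma}\label{weight}
Let $u\ge0$, $p=\psi(u)$ and $s,m\ge1$. Then
\begin{gather}
\tfrac12\le\chi(u)\le\omega(p)\le\sqrt{2\ln(1/p)},\label{w1}\\
\E\big(e^{3N^2/8}\mid SN>u\big)=\frac{2\psi(u/2)}{\psi(u)}\le e^{C\omega(p)^2},\label{w2}\\
w(sm)\le C_1\big(w(m)+\sqrt{\ln s}\,\big).\label{w3}
\end{gather}
\end{lemma}

\pf{Lemma \ref{weight}}
We have $\chi(u)=\E\varphi(u/S)/\E\bP(u/S)\ge\varphi(0)/\bP(0)>1/2$. Jensen's inequality gives $e^{t\chi(u)}\le e^{t^2/2}/\psi(u)$, and the choice $t=\chi(u)$ yields $\chi(u)^2\le2\ln(1/\psi(u))$. Since this holds for all $u\ge0$, \eqref{w1} follows.

The equality in \eqref{w2} comes from $\E(e^{3N^2/8};N>x)=2\bP(x/2)$. Put $z=u/(2S)$ and $a=\omega(p)$. As $\psi(u/2)\ge p$, we have $\E(z\bP(z))\le\E\varphi(z)\le a\,\E\bP(z)$. By Markov's inequality,
\[
\psi(u/2)=\E\bP(z)\le2\,\E(\bP(z);z\le2a)\le\PP(z\le2a)\le\frac{\E\bP(2z)}{\bP(4a)}=\frac{\psi(u)}{\bP(4a)},
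\]
which proves \eqref{w2}. Finally let $\psi(u)=1/(2m)$, and let $u'\ge u$ satisfy $\psi(u')\ge1/(2sm)$. By Jensen's inequality and \eqref{w2},
\[
e^{3\chi(u')^2/8}\le\frac{2\psi(u'/2)}{\psi(u')}\le s\,\frac{2\psi(u/2)}{\psi(u)}\le s\,e^{Cw(m)^2}.
\]
This gives \eqref{w3}. \QED

By \eqref{w1} and \eqref{w3},
\begin{equation}\label{w4}
|r_{ij}|\le4\delta,\qquad \frac k{w(k)}\le C\frac m{w(m)}\quad\text{for }1\le k\le m.
\end{equation}
For a non-zero $\mu\in[0,1]^n$ put $W(\mu)=w(1/\max_i\mu_i)$. Then $\max_i\mu_i\le2e^{-W(\mu)^2/2}$ by \eqref{w1}. With $\eta=1/(4C_1^2)$, \eqref{w3} shows that for $a>0$
\begin{equation}\label{spread}
W(\mu)\ge a,\quad \max_i\mu'_i\le e^{\eta a^2}\max_i\mu_i\quad\Longrightarrow\quad W(\mu')\ge\frac a{2C_1}.
\end{equation}
If $\sum_i\mu_i\le1$, we call $\mu$ a sub-probability and regard it as a measure on $\{1,\ldots,n\}$.

\begin{lemma}\label{bilinear}
For non-zero sub-probabilities $\mu,\nu$ we have $|\mu^\top R\nu|\le C\delta/(W(\mu)W(\nu))$.
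\end{lemma}

\pf{Lemma \ref{bilinear}}
Let $k=\lceil1/\max\mu_i\rceil$ and $l=\lceil1/\max\nu_j\rceil$. Then $\mu/2$ lies in the polytope $\{x\in[0,1/k]^n:\sum x_i\le1\}$, whose vertices are the vectors $\vk1_A/k$ with $|A|\le k$. The same holds for $\nu/2$ and $l$. By \eqref{defdelta} and \eqref{w4}, $|\vk1_A^\top R\vk1_B|/(kl)\le C\delta/(w(k)w(l))$ at each pair of vertices. The claim follows by bilinearity. \QED

For $K\ge1$ and $k\in\{1,2,3\}$ define
\[
H_{k,K}(r,a,b)=(ab|r|)^k\exp\big(Kab|r|+K(a^2+b^2)r^2\big).
\]

\begin{lemma}\label{key}
For each $K\ge1$ there is $\delta_0(K)>0$ with the following property. If $\delta\le\delta_0(K)$, $a\ge b\ge1/2$, and $\mu,\nu$ are sub-probabilities with $W(\mu)\ge a$ and $W(\nu)\ge b$, then
\[
\sum_{i,j}\mu_i\nu_jH_{k,K}(r_{ij},a,b)\le C\min(\sqrt\delta,\,b\delta)^k,\qquad k=1,2,3.
\]
\end{lemma}

\pf{Lemma \ref{key}}
Fix $j$ and let $A=\{i:r_{ij}>C_2\delta/a\}$. If $\mu(A)\ge e^{-\eta a^2}$, then $W(\mu(\cdot|A))\ge a/(2C_1)$ by \eqref{spread}. For $C_2$ large this contradicts Lemma \ref{bilinear}, applied to $\mu(\cdot|A)$ and the point mass at $j$. The same argument applies to $-r_{ij}$. Hence $\mathcal E=\{(i,j):|r_{ij}|>C_2\delta/a\}$ satisfies $(\mu\otimes\nu)(\mathcal E)\le2e^{-\eta a^2}$. By \eqref{w4}, for small $\delta$ its contribution to the sum is at most
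\[
2(4\delta a^2)^ke^{-(\eta-12K\delta)a^2}\le C\delta^k.
\]
Outside $\mathcal E$ we have $ab|r_{ij}|\le C_2b\delta$ and $(a^2+b^2)r_{ij}^2\le2C_2^2\delta^2$. This proves the lemma when $b^2\le1/\delta$.

Suppose now that $b^2>1/\delta$, and put $\zeta_{ij}=ab\,r_{ij}/\sqrt\delta$. For small $\delta$ and $(i,j)\notin\mathcal E$ we have $|\zeta_{ij}|\le b$ and $H_{k,K}(r_{ij},a,b)\le C\delta^{k/2}|\zeta_{ij}|^ke^{|\zeta_{ij}|}$. It therefore suffices to prove
\begin{equation}\label{subg}
(\mu\otimes\nu)\{|\zeta_{ij}|>z\}\le6e^{-c_1z^2},\qquad1\le z\le b,
\end{equation}
with an absolute constant $c_1>0$.

For a probability vector $\pi$ let $X_\pi=\sum_i\pi_iX_i$, so that $\Var X_\pi\le\pi^\top R\pi+\max_i\pi_i$. If $\mu(A)\ge e^{-\eta a^2}$ and $\nu(B)\ge e^{-\eta b^2}$, then \eqref{spread}, Lemma \ref{bilinear} and $a^2\ge b^2>1/\delta$ give
\begin{equation}\label{var}
\Var X_{\mu(\cdot|A)}\le\frac{C\delta}{a^2}+2e^{-ca^2}\le\frac{C_3\delta}{a^2},\qquad \Var X_{\nu(\cdot|B)}\le\frac{C_3\delta}{b^2}.
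\end{equation}
Set $c_1=\eta/(8C_3+2)$, $\theta=e^{-c_1z^2}$ and $l=\lceil8C_3b^2/z^2\rceil$. Since $z\le b$,
\[
\theta\ge\theta^{l+1}\ge e^{-\eta b^2}\ge e^{-\eta a^2}.
\]
Let $B_i=\{j:\zeta_{ij}>z\}$, and suppose that $\sum_i\mu_i\nu(B_i)>3\theta$. Then $I=\{i:\nu(B_i)\ge\theta\}$ has $\mu(I)>2\theta$.

For a tuple $J=(j_1,\ldots,j_l)$ write $\bar X_J=l^{-1}\sum_sX_{j_s}$. Call $J$ good if $\Var\bar X_J\le2V$, where $V=1/l+C_3\delta/b^2$. If $i\in I$ and the entries of $J$ are drawn independently from $\nu(\cdot|B_i)$, then the mean of $\Var\bar X_J$ equals
\[
\frac1l+\Big(1-\frac1l\Big)\Var X_{\nu(\cdot|B_i)}\le V.
\]
So the good tuples in $B_i^l$ have $\nu^{\otimes l}$-measure at least $\theta^l/2$. Integrating over $i\in I$ and using Fubini's theorem, we find one good tuple $J$ for which $A=\{i:J\in B_i^l\}$ has $\mu(A)\ge\theta^{l+1}$.

Every $X_i$ with $i\in A$ has covariance greater than $z\sqrt\delta/(ab)$ with every $X_{j_s}$. By the Cauchy--Schwarz inequality and \eqref{var},
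\[
\frac{z^2\delta}{a^2b^2}\le\Cov\big(X_{\mu(\cdot|A)},\bar X_J\big)^2\le\frac{C_3\delta}{a^2}\cdot2V.
\]
Hence $z^2\le z^2/4+2C_3^2\delta$, which is impossible for $z\ge1$ and small $\delta$. Thus $(\mu\otimes\nu)\{\zeta_{ij}>z\}\le3\theta$. The same proof applies to $-\zeta_{ij}$, and \eqref{subg} follows. \QED

The next lemma allows all scales at once. Terms with $p_i=0$ or $p'_j=0$ are read as zero.

\begin{lemma}\label{global}
Let $p,p'\in[0,1/2]^n$ satisfy $\sum p_i\le\lambda$ and $\sum p'_j\le\lambda$.

i) If $|x_i|\le p_i\omega(p_i)$ and $|x'_j|\le p'_j\omega(p'_j)$ for all $i,j$, then $|x^\top Rx'|\le C(1+\lambda)^2\delta$.

ii) If $\delta$ is below a positive threshold depending only on $K$, then for $k=1,2,3$
\[
\sum_{i,j}p_ip'_jH_{k,K}\big(r_{ij},\omega(p_i),\omega(p'_j)\big)\le C(1+\lambda)^2\delta^{k/2}.
\]
\end{lemma}

\pf{Lemma \ref{global}}
For $a\in\{1/2,1,2,4,\ldots\}$ let $p^a$ be the restriction of $p$ to $\{i:a\le\omega(p_i)<2a\}$. Whenever $p^a\ne0$ put
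\[
\lambda_a=\sum_ip_i^a+e^{-\eta a^2},\qquad\mu^a=p^a/\lambda_a.
\]
Then $\mu^a$ is a sub-probability, $p=\sum_a\lambda_a\mu^a$ and $\sum_a\lambda_a\le\lambda+C$. Since $W(p^a)\ge a$, \eqref{spread} gives $W(\mu^a)\ge a/(2C_1)$. So $\omega(p_i)\le4C_1W(\mu^a)$ on the support of $\mu^a$. Decompose $p'$ in the same way.

For ii), apply Lemma \ref{key} to each pair of pieces, with their values of $W$ as parameters and with $16C_1^2K$ in place of $K$. For i), note that on the support of $\mu^a$ the positive and negative parts of $x$ are at most $2a\lambda_a\mu^a$, and apply Lemma \ref{bilinear}. \QED

\begin{lemma}\label{two}
Let $u,u'\in[0,\infty)$, $p=\psi(u)$, $p'=\psi(u')$, $x=u/S_1$, $x'=u'/S_2$ and $\kappa=|r|\br x\br{x'}$, where $|r|\le1/24$. There is an absolute constant $K_0\ge1$ such that for $k=1,2,3$
\[
\E\big(\kappa^ke^{3\kappa}\bP(x)\bP(x')\big)\le Cpp'H_{k,K_0}\big(r,\omega(p),\omega(p')\big).
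\]
\end{lemma}

\pf{Lemma \ref{two}}
Assume $a=\omega(p)\ge b=\omega(p')$. Let $\xi,\xi'$ be independent and distributed as $1+N$ given $SN>u$ and given $SN>u'$, respectively. Since $N>u/S$ on the event $SN>u$, the left side is at most
\[
pp'\,\E\big((|r|\xi\xi')^ke^{3|r|\xi\xi'}\big).
\]
By \eqref{w2} and Jensen's inequality, $\E e^{t\xi^2}\le e^{Cta^2}$ and $\E e^{t\xi'^2}\le e^{Ctb^2}$ for $0\le t\le1/8$. Taking $t=1/(32a^2)$ and $t=1/(32b^2)$ we get $\E(\xi\xi')^{2k}\le C(ab)^{2k}$. With $s=\max(b/a,24|r|)\le1$ we also get
\[
\E e^{6|r|\xi\xi'}\le\E e^{3|r|s\xi^2}\,\E e^{3|r|\xi'^2/s}\le e^{C|r|(sa^2+b^2/s)}\le e^{C(ab|r|+a^2r^2)}.
\]
The Cauchy--Schwarz inequality completes the proof. \QED

We now set up the interpolation. As in \cite{FangKoike}, its independent part is used to smooth the rectangle. Fix $\vk u,\vk v$ with $-v_i<u_i$ for all $i$, take $\vk X$ and $\vk Y$ independent, and put
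\[
F(t)=\PP\big(-v_i<S_i(\sqrt tX_i+\sqrt{1-t}\,Y_i)\le u_i,\ i\le n\big),\qquad
\lambda=\sum_i\PP\big(S_iX_i\notin(-v_i,u_i]\big).
\]
Then $F$ is continuous on $[0,1]$, $F(0)\le e^{-\lambda}$ and $\Delta_{\vk S}(\vk u,\vk v)=F(1)-F(0)$. Let
\[
x_i^+=u_i/S_i,\qquad x_i^-=v_i/S_i,\qquad p_i^+=\psi(|u_i|),\qquad p_i^-=\psi(|v_i|),
\]
so that $\sum_i(p_i^++p_i^-)\le\lambda$. Terms belonging to an infinite level are zero. For $t<1$ set
\[
M_i(z_i)=1-\bP(y_i^+)-\bP(y_i^-)\in[0,1],\qquad y_i^\pm=\frac{x_i^\pm\mp z_i}{\sqrt{1-t}},\qquad \ell=\sum_i(1-M_i).
\]
Plackett's identity \cite{Plackett} states that the density $f_t$ of $N(0,\mathrm{Id}+tR)$ satisfies $\partial_tf_t=\mathcal Lf_t$, where $\mathcal L=\sum_{i<j}r_{ij}\partial_i\partial_j$. Integrating it over the rectangle and then over $\vk S$ gives
\begin{equation}\label{plack}
F^{(k)}(t)=\E\Big[\Big(\mathcal L^k\prod_iM_i\Big)(\sqrt t\vk X)\Big],\qquad0\le t<1.
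\end{equation}
The interchange is justified because, for $t$ away from $1$, each derivative of $M_i$ is bounded uniformly in $z_i$ and $S_i$. In the next lemma $y_i^\pm$ and $\ell$ are evaluated at $\vk z=\sqrt t\vk X$.

\begin{lemma}\label{deriv}
For every $\Lambda$, $t<1$ and $k=1,2,3$,
\begin{equation}\label{dk}
|F^{(k)}(t)|\le\frac C{(1-t)^k}\sum_{i\ne j}\sum_{\sigma,\tau=\pm}|r_{ij}|^k\,
\E\Big(e^{-\ell/2}\big(\br{y_i^\sigma}\br{y_j^\tau}\big)^{k-1}\varphi(y_i^\sigma)\varphi(y_j^\tau)\Big).
\end{equation}
If $\delta$ is below a positive absolute constant, then $|F'(0)|+|F''(0)|\le C\delta$ and
\begin{equation}\label{taylor}
\big|F(1)-F(0)-F'(0)-\tfrac12F''(0)\big|\le C(1+\lambda)^2\delta^{3/2}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{deriv}}
Let $g(y)=\varphi(y)/\br y\le\bP(|y|)$. Then $\sum_{i,\pm}g(y_i^\pm)\le\ell$, and for $1\le m\le3$
\[
|M_i^{(m)}|\le C(1-t)^{-m/2}\sum_\pm\br{y_i^\pm}^mg(y_i^\pm).
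\]
Expand $\mathcal L^k$ as a sum over $k$-tuples of pairs $(i_s,j_s)$, and let $V$ be the set of indices occurring in a tuple. The undifferentiated factors satisfy $\prod_{i\notin V}M_i\le e^{2k-\ell}$. So the term of the tuple is bounded by a sum, over the choices $y_i\in\{y_i^+,y_i^-\}$ for $i\in V$, of
\[
C(1-t)^{-k}e^{-\ell}\prod_{s=1}^k\kappa_s\prod_{i\in V}g(y_i),\qquad\kappa_s=|r_{i_sj_s}|\br{y_{i_s}}\br{y_{j_s}}.
\]
Use $\prod_s\kappa_s\le\sum_s\kappa_s^k$. Fix $s$ and one of the boundedly many patterns of coincidences among the indices, and sum over the elements of $V\setminus\{i_s,j_s\}$ and their signs. This produces a factor at most $(1+\ell)^{2k-2}\le Ce^{\ell/2}$, and \eqref{dk} follows from \eqref{plack}.

\emph{First derivative.} At $t=0$ let $\bar M_i(z)=\E M_i(z)$. Then $|\bar M_i'(0)|\le\sum_\pm p_i^\pm\omega(p_i^\pm)$. If $I$ is a uniformly chosen subset of $\{1,\ldots,n\}$, then, with all functions evaluated at $0$,
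\[
F'(0)=\sum_{i<j}r_{ij}\bar M_i'\bar M_j'\prod_{h\ne i,j}\bar M_h
=2\,\E\sum_{i\in I,\,j\notin I}r_{ij}\Big(\bar M_i'\prod_{h\in I\setminus\{i\}}\bar M_h\Big)\Big(\bar M_j'\prod_{h\in I^c\setminus\{j\}}\bar M_h\Big).
\]
The two products are at most $e^{1-\lambda_I}$ and $e^{1-\lambda+\lambda_I}$, where $\lambda_I=\sum_{h\in I}(1-\bar M_h)$. Lemma \ref{global} i) yields $|F'(0)|\le Ce^{-\lambda}(1+\lambda)^2\delta\le C\delta$.

\emph{Second derivative.} At $t=0$ we have $y_i^\pm=x_i^\pm$, and the $M_h(0)$ are independent. Since $e^{-x/2}\le1-x/3$ on $[0,1]$, the indices $h\ne i,j$ contribute a factor at most $Ce^{-\lambda/3}$ to the expectation in \eqref{dk}. Lemmas \ref{two} and \ref{global} ii) then give $|F''(0)|\le Ce^{-\lambda/3}(1+\lambda)^2\delta\le C\delta$.

\emph{Third derivative.} Fix $i,j,\sigma,\tau$. Write $x,x',y,y'$ for $x_i^\sigma,x_j^\tau,y_i^\sigma,y_j^\tau$, and put $r=\sigma\tau r_{ij}$ and $\kappa=|r|\br x\br{x'}$. For $f\ge0$, Bayes' formula gives
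\begin{equation}\label{bayes}
\E\big(f(y,y')\varphi(y)\varphi(y')\mid\vk S\big)=(1-t)\,\varphi_{tr}(x,x')\,\E\big(f(Z,Z')\mid\vk S\big),
\end{equation}
where $(Z,Z')$ has the law of $(Y_i,Y_j)$ conditioned on $\sqrt t(\sigma X_i,\tau X_j)+\sqrt{1-t}(Y_i,Y_j)=(x,x')$. The variable $Z$ is Gaussian with variance at most $1$. Its mean is $\sqrt{1-t}\,(x-trx')/(1-t^2r^2)$, which has modulus at most $2\br x(1+\kappa)$. The same holds for $Z'$ with $x$ and $x'$ exchanged. Moreover,
\begin{equation}\label{dens}
\varphi_{tr}(x,x')\le2\varphi(x)\varphi(x')e^{2\kappa}\qquad\text{if }|r|\le1/2.
\end{equation}
Consequently
\[
|r|^3\,\E\big(\br y^2\br{y'}^2\varphi(y)\varphi(y')\mid\vk S\big)\le C(1-t)\,\kappa^3e^{3\kappa}\,\bP(|x|)\bP(|x'|).
\]
We drop $e^{-\ell/2}$ in \eqref{dk} and apply Lemmas \ref{two} and \ref{global} ii) to get $|F'''(t)|\le C(1-t)^{-2}(1+\lambda)^2\delta^{3/2}$. Taylor's formula with integral remainder on $[0,t]$, followed by $t\uparrow1$, gives \eqref{taylor}. \QED

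\pf{Theorem \ref{main}}
\emph{Upper bound.} Since $D_G\le1$, we may assume that $\delta$ is small. If $\lambda\le1+\ln(1/\delta)$, then Lemma \ref{deriv} gives $|F(1)-F(0)|\le C\delta$. Otherwise we remove the constraints on the components one at a time. Each removal lowers $\lambda$ by at most $1$, so we reach a larger rectangle with $\ln(1/\delta)\le\lambda\le1+\ln(1/\delta)$. For this rectangle $F(0)\le\delta$, and hence $F(1)\le C\delta$. Both probabilities of the original rectangle are therefore at most $C\delta$.

\emph{Lower bound for small $\delta$.} Let $A,B$ attain the maximum in \eqref{defdelta}, with $a=w(|A|)\ge b=w(|B|)$. Choose $u,u'\ge0$ such that
\[
\chi(u)=a,\quad p:=\psi(u)\ge\frac1{2|A|},\qquad\chi(u')=b,\quad p':=\psi(u')\ge\frac1{2|B|}.
\]
Then $\omega(p)=a$ and $\omega(p')=b$. Averaging over the pairs $(A\cap I,B\setminus I)$, with $I$ uniformly chosen, gives disjoint sets $A_1\subset A$ and $B_1\subset B$ with $|\vk1_{A_1}^\top R\vk1_{B_1}|\ge|\vk1_A^\top R\vk1_B|/4$. A uniformly chosen subset of $A_1$ of size $\min(|A_1|,\lfloor1/p\rfloor)$ contains each point of $A_1$ with the same probability, which is at least $1/(2p|A|)$. The analogous statement holds for $B_1$. A second averaging thus gives disjoint sets $A',B'$ with
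\begin{equation}\label{sets}
p|A'|\le1,\qquad p'|B'|\le1,\qquad|\vk1_{A'}^\top R\vk1_{B'}|\ge\frac\delta{16\,pp'ab}.
\end{equation}

Let $(u_i,p_i,\omega_i)$ equal $(u,p,a)$ on $A'$ and $(u',p',b)$ on $B'$. For $J\in\{A',B',A'\cup B'\}$ consider the orthant with levels $u_i$ on $J$ and $\infty$ elsewhere. Here $\lambda\le2$, $F(0)\ge4^{-\lambda}\ge1/16$ and $\bar M_i(z)=\E\Phi(u_i/S-z)$. Put
\[
h_i=-(\ln\bar M_i)'(0)=\frac{p_i\omega_i}{1-p_i},\qquad
\gamma_i=-(\ln\bar M_i)''(0)=h_i^2+\frac{\E\big((u_i/S)\varphi(u_i/S)\big)}{1-p_i}.
\]
Since $x\varphi(x)\le\E(N^2;N>x)$, \eqref{w2} and Jensen's inequality show that $0\le\gamma_i\le Cp_i\omega_i^2$. With all indices restricted to $J$, define
\[
q(J)=\sum_{i<j}r_{ij}h_ih_j,\qquad T(J)=\sum_{i<j}r_{ij}^2\gamma_i\gamma_j\ge0,\qquad s_i=\sum_jr_{ij}h_j.
\]
Applying $\mathcal L$ once and twice to $\prod_i\bar M_i$ we obtain
\[
F'(0)=F(0)\,q(J),\qquad F''(0)=F(0)\Big(q(J)^2-\sum_i\gamma_is_i^2+T(J)\Big).
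\]
Lemma \ref{global} i) gives $|q(J)|\le C\delta$ and $\sum_ip_i\omega_i|s_i|\le C\delta$. H\"older's inequality and Lemma \ref{global} ii) give
\[
\sum_ip_i(\omega_i|s_i|)^3\le C\sum_{i,j}p_ip_j(\omega_i\omega_j|r_{ij}|)^3\le C\delta^{3/2}.
\]
By the Cauchy--Schwarz inequality, $\sum_i\gamma_is_i^2\le C\delta^{5/4}$. Hence \eqref{taylor} implies
\begin{equation}\label{qT}
\big|q(J)+\tfrac12T(J)\big|\le\epsilon:=16D_G^+(\Lambda)+C\delta^{5/4}
\end{equation}
for each of the three sets $J$. Let $q_\times=q(A'\cup B')-q(A')-q(B')$, and define $T_\times$ in the same way. By \eqref{sets}, $|q_\times|\ge\delta/16$.

If $b^2\le\delta^{-1/2}$, then Lemma \ref{key} with $\mu=p\vk1_{A'}$ and $\nu=p'\vk1_{B'}$ gives $T_\times\le C(b\delta)^2\le C\delta^{3/2}$. By \eqref{qT}, $|q_\times|\le3\epsilon+C\delta^{3/2}$.

If $b^2>\delta^{-1/2}$, we use that $q_\times$ is the covariance of $\sum_{A'}h_iX_i$ and $\sum_{B'}h_iX_i$. Its modulus is at most the mean of the two variances, that is,
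\[
|q_\times|\le q(A')+q(B')+\tfrac12\sum_{A'\cup B'}h_i^2.
\]
Since $T\ge0$, \eqref{qT} gives $q(A')+q(B')\le2\epsilon$. By \eqref{w1}, $\sum_{A'}h_i^2\le4pa^2\le4a^2e^{-a^2/2}\le C\delta^{3/2}$, and likewise for $B'$.

In both cases $\delta/16\le48D_G^+(\Lambda)+C\delta^{5/4}$. Thus there is an absolute constant $\delta_1>0$ such that
\begin{equation}\label{small}
\delta_G(\Lambda)\le\delta_1\quad\Longrightarrow\quad D_G^+(\Lambda)\ge c\,\delta_G(\Lambda).
\end{equation}

\emph{Lower bound in general.} Let $\Lambda_I$ be the principal submatrix indexed by $I$, and note that $D_G^+(\Lambda_I)\le D_G^+(\Lambda)$. Suppose $\delta>\delta_2$, where the absolute constant $\delta_2\le\delta_1$ is chosen below. Take a minimal set $I$ with $\delta_G(\Lambda_I)>\delta_2$.

If $I=\{i,j\}$, then $|r_{ij}|\ge c\delta_2$, and the levels $u_i=u_j=0$ give $D_G^+(\Lambda)\ge|\arcsin r_{ij}|/(2\pi)\ge c\delta_2$. If $|I|\ge3$, then for $A,B\subset I$
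\[
\vk1_A^\top R\vk1_B=\frac1{|I|-2}\sum_{h\in I}\vk1_{A\setminus\{h\}}^\top R\vk1_{B\setminus\{h\}}.
\]
By minimality and \eqref{w4}, each summand has modulus at most $C\delta_2|A||B|/(w(|A|)w(|B|))$. Hence $\delta_G(\Lambda_I)\le C_4\delta_2$ with some $C_4\ge1$. We choose $\delta_2=\delta_1/C_4$ and apply \eqref{small} to $\Lambda_I$, which again gives $D_G^+(\Lambda)\ge c\delta_2$. \QED

\pf{Corollaries \ref{gauss} and \ref{classes}}
By \eqref{w2} and Jensen's inequality,
\begin{equation}\label{wform}
w(m)^2\asymp\max\{Q(u):u\ge0,\ \psi(u)\ge1/(2m)\},\qquad Q(u)=\ln\big(2\psi(u/2)/\psi(u)\big).
\end{equation}
In case i) Laplace's method gives $-\ln\psi(u)\sim L'u^\beta$ for some $L'>0$, with $\beta=2$ for bounded $S$ and $\beta=2\alpha/(2+\alpha)$ otherwise. Therefore $Q(u)\asymp_G-\ln\psi(u)$, and $w(m)^2\asymp_G\ln(2m)$. The choice $S=1$ gives \eqref{intro}, and the last assertion of Corollary \ref{gauss} follows by conditioning on $\vk S$.

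In case ii) let $\bar G=1-G$, so that $\psi(u)=\E(\bar G(u/N);N>0)$. The range $N<1$ contributes at most $\bar G(u)$, the range $1\le N\le2$ at least $c\bar G(u)$, and the range $N>\sqrt u$ at most $e^{-u/2}=o(\bar G(u))$. So for large $u$ the range $1\le N\le\sqrt u$ carries a fixed fraction of $\psi(u)$, and likewise of $\psi(u/2)$. For large $x$ we have $\ln(\bar G(x/2)/\bar G(x))\asymp_G\ln x$ and $-\ln\bar G(x)\asymp_G(\ln x)^2$. Hence $Q(u)\asymp_G\ln u\asymp_G\sqrt{-\ln\psi(u)}$ for large $u$.

In case iii) Breiman's lemma \cite{Breiman} shows that $\psi(u)/\bar G(u)$ has a finite positive limit, so $Q$ is bounded. The claims now follow from \eqref{wform} and Theorem \ref{main}. \QED

\pf{Theorem \ref{stat}}
Clearly i) implies ii). Constants with index $G$ depend only on $G$.

\emph{iii) implies i).} Put $\epsilon_m=\sup_{|A|\ge m}w(|A|)^2\Var\bar X_A$. Then $\epsilon_1<\infty$ and $\epsilon_m\to0$. If $|\rho(k)|\ge\beta>0$ for infinitely many $k$, there would be arbitrarily large sets $A$ with $\Var\bar X_A\ge\Cov(X_1,\bar X_A)^2\ge\beta^2$. So $\rho(k)\to0$. It follows that $\rho_*=\sup_{k\ge1}|\rho(k)|<1$, since $|\rho(k)|=1$ would force $|\rho(jk)|=1$ for all $j$.

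Let $\beta_l$ be the supremum of $\delta_G(\Lambda_I)$ over the finite sets $I$ whose points are more than $l$ apart. For $A,B\subset I$ with $|A|\ge|B|$, the expression maximised in \eqref{defdelta} is at most
\[
w(m)^2\sup_{k>l}|\rho(k)|\quad\text{if }|A|<m,\qquad\sqrt{\epsilon_m\epsilon_1}+\frac{w(|A|)^2}{|A|}\quad\text{if }|A|\ge m.
\]
Letting $l\to\infty$ and then $m\to\infty$ shows that $\beta_l\to0$.

Fix $L\ge2$ and a large $l$. Consider rectangles with $\lambda\le L$ and all levels at least $U>0$. By \eqref{dk} and \eqref{bayes} with $k=1$ and $f=1$,
\begin{equation}\label{first}
|\Delta_{\vk S}(\vk u,\vk v)|\le C\sum_{i\ne j}\sum_{\sigma,\tau}\E\int_0^{|r_{ij}|}\varphi_s(x_i^\sigma,x_j^\tau)\,ds.
\end{equation}
Let $(N,N')$ be standard bivariate normal with correlation $\rho_*$, and let $u$ be the smaller of the two levels in a term of \eqref{first}. By Plackett's identity, for any $M>0$ this term is at most
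\[
\PP(S_1N>u,\,S_2N'>u)\le2\psi(u)\Big(\PP(S>u/M)+\sup_{x\ge M}\PP(N'>x\mid N>x)\Big).
\]
Since $\rho_*<1$, the supremum tends to $0$ as $M\to\infty$. So the term is $o(p_i^\sigma+p_j^\tau)$ uniformly as $U\to\infty$, and the pairs with $|i-j|\le l$ contribute $o(1)$ in total.

By \eqref{dens} and Lemma \ref{two}, a term with $|i-j|>l$ is at most $Cp_i^\sigma p_j^\tau H_{1,K_0}(r_{ij},\omega(p_i^\sigma),\omega(p_j^\tau))$. Mark the indices $1,\ldots,n$ independently with probability $\theta=1/(8l)$. Let $I$ consist of the marked indices with no other marked index within distance $l$. Then $\PP(i,j\in I)\ge\theta^2/2$ whenever $|i-j|>l$. Put $\tilde p_i^\sigma=p_i^\sigma/\theta$. For large $U$ we have
\[
\tilde p_i^\sigma\le1/2,\qquad\omega(p_i^\sigma)\le C_G\,\omega(\tilde p_i^\sigma),
\]
with $C_G$ independent of $l$. The second bound is trivial for bounded $w$ and follows from \eqref{w3} for unbounded $w$. Comparison with the sum over all marked indices shows that $\tilde\lambda=\sum_{i\in I}(\tilde p_i^++\tilde p_i^-)$ satisfies $\E\tilde\lambda^2\le L^2+L$. We apply Lemma \ref{global} ii) to $\Lambda_I$ and $\tilde p^\pm$, and average over $I$. The pairs with $|i-j|>l$ then contribute at most $C_G(1+L)^2\sqrt{\beta_l}$.

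Letting $U\to\infty$ and then $l\to\infty$, we see that $\Delta_{\vk S}\to0$ uniformly over the rectangles with $\lambda\le L$. If $\lambda>L$, remove constraints until $L-1\le\lambda\le L$, as in the proof of Theorem \ref{main}. This gives $\limsup_{U\to\infty}d(U)\le e^{1-L}$, and $L$ is arbitrary.

\emph{ii) implies iii).} Suppose that for some $\epsilon>0$ there are sets $A$ with $m=|A|\to\infty$ and $s:=(\Var\bar X_A)^{1/2}\ge\epsilon/w(m)$. Let $Z=\bar X_A/s$ and $b_i=\Cov(X_i,Z)\le1$. The $b_i$ have average $s$ over $A$, so $A'=\{i\in A:b_i\ge s/2\}$ satisfies $|A'|\ge\epsilon m/(2w(m))$.

Fix $L\ge1$. For large $m$ there is a level $u$ such that
\begin{equation}\label{level}
p:=\psi(u)\ge L/|A'|,\qquad\chi(u)\ge c_Gw(m),\qquad p\to0\ \text{ as }m\to\infty.
\end{equation}
Indeed, if $w$ is bounded, take $p=L/|A'|$. Otherwise let $u$ attain the maximum defining $w(m')$, where $m'=|A'|/(2L)$. As $m/m'\le4Lw(m)/\epsilon$, \eqref{w3} gives $w(m')\ge w(m)/(2C_1)$ for large $m$, and then $p\to0$ by \eqref{w1}.

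Select $\lfloor L/p\rfloor$ indices in $A'$, and let $\mathcal N$ count those with $S_iX_i>u$. For $\theta\in[0,1]$, $\E(1-\theta)^{\mathcal N}$ is the probability of no exceedance in a random subset that retains each index with probability $\theta$. So it differs from $(1-\theta p)^{\lfloor L/p\rfloor}$ by at most $d^+(u)$, which tends to $0$. Hence $\mathcal N$ converges in law to a Poisson variable with mean $L$. Since also $\E\mathcal N\to L$,
\begin{equation}\label{poi}
\E|\mathcal N-L|=\E(\mathcal N-L)+2\,\E(L-\mathcal N)_+\le\sqrt L+o(1).
\end{equation}
On the other hand, \eqref{w2} gives $\E(N^2\mid SN>u)\le Cw(m)^2$. With \eqref{level} and the Paley--Zygmund inequality we get $\PP(N\ge c_Gw(m)/2\mid SN>u)\ge c_G'>0$. For $i\in A'$, on the event $X_i>0$,
\[
\E(\operatorname{sign}Z\mid X_i,S_i)\ge2\Phi(b_iX_i)-1\ge2\Phi(sX_i/2)-1.
\]
Thus $\E(\mathcal N\operatorname{sign}Z)\ge\beta\,\E\mathcal N$, where $\beta=c_G'(2\Phi(c_G\epsilon/4)-1)>0$ does not depend on $L$. Since $\E\operatorname{sign}Z=0$, \eqref{poi} yields $\beta L\le\sqrt L$. This is false for $L>\beta^{-2}$. \QED

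\pf{Corollary \ref{mono}}
Let $\bar\rho(k)=\sup_{j\ge k}|\rho(j)|$. If $\rho(n)w(n)^2\to0$, then $\bar\rho(k)w(k)^2\to0$ because $w$ is non-decreasing. For $|A|=m$ we have $\Var\bar X_A\le m^{-1}(1+2\sum_{k\le m}\bar\rho(k))$. By \eqref{w3},
\[
w(m)^2\Var\bar X_A\le\frac{w(m)^2}m+\frac Cm\sum_{k\le m}\bar\rho(k)w(k)^2\Big(1+\ln\frac mk\Big)\to0.
\]
If $\rho$ is non-negative and non-increasing, then $\Var\bar X_{\{1,\ldots,m\}}\ge\rho(m)\ge0$, which gives the converse. \QED

\pf{Theorem \ref{signs}}
The first assertion is immediate from \eqref{intro}. For random signs, the operator norm of $R/r$ is $(2+o(1))\sqrt n$ in probability \cite{FuKo}. So $\Lambda$ is positive definite with probability tending to $1$.

Let $|A|=k\le|B|=l$. The sum $\vk1_A^\top R\vk1_B/r$ is a linear combination of independent signs whose squared coefficients add up to at most $2kl$. By Hoeffding's inequality, its modulus exceeds $5l\sqrt{k\ln n}$ with probability at most $2n^{-6l}$. There are at most $n^{2l}$ pairs $(A,B)$ with these sizes. Hence, with probability tending to $1$,
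\[
\delta(\Lambda)\le r\sqrt{\ln(2n)}\,\max_{k\ge1}\sqrt{\ln(2k)}\,\min\Big(1,5\sqrt{\frac{\ln n}k}\Big)\le Cr\sqrt{\ln n\,\ln\ln n}.
\]
For the reverse bound let $k=\lfloor\frac12\log_2n\rfloor$, with $n$ large. By the pigeonhole principle, some set $B$ of at least $\sqrt n/2$ columns $j>k$ shows one and the same sign pattern in the first $k$ rows. In this pattern some set $A$ of at least $k/2$ rows carries the same sign. The pair $(A,B)$ gives $\delta(\Lambda)\ge cr\sqrt{\ln n\,\ln\ln n}$, and \eqref{intro} completes the proof. \QED

\end{document}
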